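# Coalitional Manipulations without Side Payments: The Shapley Value and the Dutta–Ray Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask which allocation rules for coalitional games are group strategy-proof against internal reallocations of worth. A coalition then manipulates only if no member is hurt, since members cannot compensate each other. On convex games, exactly two efficient, symmetric, individually rational and consistent rules are immune: the Shapley value and the egalitarian solution of Dutta and Ray. On the domain of all games, only the Shapley value remains. No covariance or continuity is assumed, and no formula is prescribed for two-player games. Without consistency, the continuous immune rules are fixed points of payoff-dependent marginalist schemes. Finally, if compensation is possible but a fraction $\tau$ of every side payment is lost, then immunity confines payoffs in monotone games to within $O(\tau\log(1/\tau))$ times the grand coalition's worth of the Shapley value. This bound does not depend on the number of players, and its order is sharp.

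## 1 Introduction

An allocation rule that divides a budget or assigns credit invites groups to misrepresent who created what. Basteck and Huettner (2023) call a rule *reallocation-proof* if no coalition can raise its total payoff by moving worth among its own subcoalitions. They use this requirement in place of additivity to characterize the Shapley value, and they suggest connecting their approach to coalitional strategy-proofness in mechanism design.

Measuring success by the total payoff presumes that the winners inside a coalition can pay off the losers at no cost. This often fails. Divisions cannot trade their budgets, and covert payments are hard to enforce. Group strategy-proofness accordingly rules out only those manipulations that help some member and hurt none. We call its counterpart for coalitional games *group reallocation-proofness*. Unlike reallocation-proofness, it fixes neither the coalition's total payoff nor the payoff of any outsider, so the usual uniqueness arguments do not apply.

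Our main result (Theorem 1) concerns rules that satisfy

- group reallocation-proofness,
- efficiency,
- symmetry,
- individual rationality, and
- bilateral consistency in the sense of Hart and Mas-Colell (1989).

On convex games there are exactly two such rules: the Shapley value and the egalitarian solution of Dutta and Ray (1989). On the domain of all games there is only the Shapley value. Many compromises between the two rules are consistent, and many are immune, but none is both.

Each of the two rules is known to be characterized by consistency once its two-player formula is assumed (Hart and Mas-Colell, 1989; Dutta, 1990). Later characterizations use an egalitarian axiom (Calleja et al., 2021), or scale covariance and superadditivity of the solution (Dietzenbacher and Sudhölter, 2022). Closest to our theorem is Yanovskaya (2012), who characterizes the same pair of rules through *self-covariance*, that is, covariance under rescaling and under shifts by multiples of the payoff vector (see also Yanovskaya, 2018). We impose no invariance of this kind, and our strategic axiom is vacuous in two-player games. Both two-player formulas are derived from the incentives of coalitions.

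Two further results dispense with consistency and keep the player set fixed. Theorem 2 represents all continuous, efficient and individually rational immune rules. They obey the marginality principle of Young (1985) implicitly: the way in which marginal contributions are rewarded may depend on the resulting payoffs. Theorem 3 treats costly side payments. Any positive cost destroys the uniqueness of the Shapley value, but a small cost permits only a small departure from it, however many players there are.

Section 2 gives an example and the axioms, and Section 3 states the main result. Section 4 relates immunity to Young's characterization, Section 5 treats costly side payments, and Section 6 concludes. Proofs and counterexamples are in the appendix.

## 2 Problem formulation

### 2.1 Example with three players

A firm has three divisions. Division 1 runs a project worth 6, and divisions 1 and 3 run a joint project worth 12. Divisions 1 and 2 consider booking the first project under division 2. This changes neither the total nor any marginal contribution of division 3.

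| | Shapley value | Dutta–Ray solution |
|---|---|---|
| True accounts | (12, 0, 6) | (9, 0, 9) |
| Rebooked accounts | (6, 6, 6) | (6, 6, 6) |

Under the Shapley value, the pair receives 12 either way. The Dutta–Ray solution selects the most equal core allocation, and under it the pair's total rises from 9 to 12. Hence this rule is not reallocation-proof.

However, division 1 loses 3 and will refuse unless it is compensated. Division 2 gains 6, so the scheme pays only if less than half of a side payment is lost on the way.

### 2.2 Basic definitions

A game on a finite player set $N\subseteq\mathbb N$, with $n=|N|\ge1$, is a map $v:2^N\to\mathbb R$ with $v(\varnothing)=0$. The marginal contributions of player $i$ are $\partial_iv(S)=v(S\cup i)-v(S)$ for $S\subseteq N\setminus i$. A game is *monotone* if they are all nonnegative, and *convex* if they are all nondecreasing in $S$.

The domain $\mathbb V$ is the class $\bar{\mathbb V}$ of all games, the class $\mathbb V^s$ of superadditive games, or the class $\mathbb V^c$ of convex games. We identify $x\in\mathbb R^N$ with the additive game $x(S)=\sum_{i\in S}x_i$.

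An allocation rule assigns a vector $\varphi(v)\in\mathbb R^N$ to each game in the domain. We write $\mathrm{Sh}$ for the Shapley value and $\mathrm{ED}$ for equal division. The *core* consists of all $y$ with $y(N)=v(N)$ and $y(S)\ge v(S)$ for all $S$. A convex game has exactly one core allocation $y$ such that

$$y(A)=v(A)\quad\text{for every set of the form }A=\{i:y_i>\lambda\} \tag{1}$$

(Fujishige, 1980; Dutta and Ray, 1989). This is the *Dutta–Ray solution* $\mathrm{DR}(v)$.

The following axioms are required for all games in the domain.

**Efficiency, E.** $\sum_{i\in N}\varphi_i(v)=v(N)$.

**Symmetry, S.** If $v(S\cup i)=v(S\cup j)$ for all $S\subseteq N\setminus\{i,j\}$, then $\varphi_i(v)=\varphi_j(v)$.

**Individual Rationality, IR.** $\varphi_i(v)\ge m_i(v):=\min_S\partial_iv(S)$ for all $i$.

In superadditive games, $m_i(v)=v(i)$, so this is the usual axiom. In other games it is weaker and remains compatible with efficiency.

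For distinct $i,j\in N$, the *reduced game* $v^{ij}$ on $\{i,j\}$ is given by

$$v^{ij}(i)=\varphi_i(v|_{N\setminus j}),\qquad v^{ij}(j)=\varphi_j(v|_{N\setminus i}),\qquad v^{ij}(\{i,j\})=\varphi_i(v)+\varphi_j(v).$$

**Bilateral Consistency, HM.** Every reduced game $v^{ij}$ belongs to the domain, and $\varphi(v^{ij})=(\varphi_i(v),\varphi_j(v))$.

### 2.3 Immunity with and without side payments

Let $v,w\in\mathbb V$ have the same player set, and let $M\subseteq N$. We call $w$ an *$M$-reallocation* of $v$ if

$$v(N)=w(N)\quad\text{and}\quad\partial_kv=\partial_kw\ \text{ for all }k\notin M.$$

These are exactly the manipulations considered by Basteck and Huettner (2023). The first axiom below is theirs.

**Reallocation-proofness, R.** If $w$ is an $M$-reallocation of $v$, then $\sum_{i\in M}\varphi_i(w)\le\sum_{i\in M}\varphi_i(v)$.

**Group Reallocation-proofness, G.** If $w$ is an $M$-reallocation of $v$ and $\varphi_i(w)\ge\varphi_i(v)$ for all $i\in M$, then equality holds for all $i\in M$.

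Clearly, **R** implies **G**. For efficient rules and a fixed total, **R** says that a player can lose only if her own marginal contributions change. Axiom **G** requires this of just one of the losers.

**Lemma 1.** *An efficient rule satisfies **G** if and only if the following holds. If $v(N)=w(N)$ and every player $k$ with $\varphi_k(w)<\varphi_k(v)$ has $\partial_kv=\partial_kw$, then $\varphi(v)=\varphi(w)$.*

## 3 Immunity and consistency leave exactly two rules

**Theorem 1.**

*(i) An allocation rule on $\mathbb V^c$ satisfies efficiency (**E**), symmetry (**S**), individual rationality (**IR**), bilateral consistency (**HM**), and group reallocation-proofness (**G**) if and only if it is the Shapley value or the Dutta–Ray solution.*

*(ii) An allocation rule on $\bar{\mathbb V}$ satisfies these axioms if and only if it is the Shapley value.*

The alternative in (i) is global. A rule cannot, for instance, equalize among poor players and reward contributions among rich ones.

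To see the idea, consider a player who runs a separate project with each of two partners. Immunity implies that her share of either project is determined by that project, the partner's stand-alone worth, and her own *final* payoff. Consistency determines the same split from what she would obtain *without* that partner. The two descriptions agree if her shares do not respond to her payoff, which gives the Shapley value.

If some share does respond at some payoff level, the two descriptions together force a complete equalization of payoffs at that level. This in turn makes shares respond at nearby levels on both sides. Equalization therefore spreads to all levels, which gives the Dutta–Ray solution.

## 4 Comparison to Young's characterization

We now fix $N$ and drop consistency. The domain may be any of the three.

A rule satisfies *marginality* if $\varphi_i(v)$ depends only on $\partial_iv$. Young (1985) shows that the Shapley value is the only efficient and symmetric rule with this property. Our next result identifies what remains of marginality under **G**. It uses a weak form of continuity.

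**Continuity, C.** For each $v$, the map $x\mapsto\varphi(v+x)$ is continuous on $\{x:x(N)=0\}$.

Let $I(v)=\{z:z(N)=v(N),\ z\ge m(v)\}$. A *scheme* assigns a nonempty set $\Phi^y(v)\subseteq I(v)$ to every game $v$ and every reference vector $y\in\mathbb R^N$, such that $\Phi^y(v+x)=\Phi^y(v)+x$ for all $x\in\mathbb R^N$. It *represents* $\varphi$ if

$$\varphi(v)=y\iff y\in\Phi^y(v).$$

We consider two properties of schemes.

- A scheme is *marginalist* if, for each $y$ and $K\subseteq N$, the projection of $\Phi^y(v)$ onto $\mathbb R^K$ depends only on $(\partial_kv)_{k\in K}$. For a single-valued scheme, this says that each $\Phi^y$ satisfies Young's axiom.
- A scheme is *regular* if a change of the reference vector is never self-fulfilling for all who lose from it. That is, if $y\ne y'$, $y(N)=y'(N)$, $z\in\Phi^y(v)$ and $z'\in\Phi^{y'}(v)$, then some $k$ with $y'_k<y_k$ has $z'_k-z_k\ne y'_k-y_k$.

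**Theorem 2.**

*(i) A rule that satisfies **E**, **IR** and **C** satisfies **G** if and only if it is represented by a regular marginalist scheme. This scheme is unique.*

*(ii) Every single-valued regular marginalist scheme that is continuous in $y$ represents a rule, and this rule satisfies **E**, **IR**, **C** and **G**.*

*(iii) Let $\varphi$ satisfy **E**, **IR**, **C**, **G** and **S**, and let $x\mapsto\varphi(v+x)$ be injective for every $v$. Then its scheme is single-valued, and $\Phi^y=\mathrm{Sh}$ whenever $y$ is a constant vector.*

Under the assumptions of (iii), a rule can thus depart from the Shapley value only in response to inequality in the payoffs. In particular, it divides equally in exactly those games in which the Shapley value does.

Part (ii) produces many immune rules. Let $\xi_i$, $i\in N$, be independent draws from an atomless distribution. For convex games, put

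$$\Phi^y_i(v)=\mathbb E\,\partial_iv\big(\{j:y_j+\xi_j>y_i+\xi_i\}\big). \tag{2}$$

Here poorer players tend to arrive later, when marginal contributions are larger. Every noise distribution yields a symmetric core selection that satisfies **G** (Appendix A.3).

## 5 Costly side payments

Suppose that a fraction $\tau\in(0,1)$ of every side payment is lost. A manipulation then pays if the members' gains, net of this loss, exceed the members' losses. Write $\Delta_i^+$ and $\Delta_i^-$ for the positive and negative parts of $\Delta_i$.

**Reallocation-proofness at Cost $\tau$, $\mathbf R_\tau$.** If $w$ is an $M$-reallocation of $v$ and $\Delta=\varphi(w)-\varphi(v)$, then
$$(1-\tau)\sum_{i\in M}\Delta_i^+\le\sum_{i\in M}\Delta_i^-.$$

This axiom lies between **R** and **G**. Put $\|h\|=\frac12\sum_i|h_i|$. For two efficient allocations, the norm of their difference is the largest amount by which they disagree about any coalition's total payoff. Let $\sigma(v)=v(N)-\sum_im_i(v)$.

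**Theorem 3.**

*(i) Let $n\ge3$, and let $\varphi$ satisfy **E**, **S**, **IR** and $\mathbf R_\tau$. Then, for all $v\in\mathbb V$,*
$$\|\varphi(v)-\mathrm{Sh}(v)\|\le 9\tau\,\sigma(v)+4\tau\lceil\log_2(1/\tau)\rceil\,\|\mathrm{Sh}(v)-\mathrm{ED}(v)\|.$$
*For monotone $v$, this is at most $\tau\big(13+4\log_2(1/\tau)\big)v(N)$.*

*(ii) For $n=3$ and every $\tau<1/4$, there are a rule satisfying these axioms and a monotone convex game $v\neq0$ with*
$$\|\varphi(v)-\mathrm{Sh}(v)\|=\frac{\tau}{6}\ln\Big(\frac1{4\tau}\Big)\,v(N).$$

Part (i) assumes neither continuity nor a null player axiom. Letting $\tau\to0$ shows that **E**, **S**, **IR** and **R** imply the Shapley value, a variant of the theorem of Basteck and Huettner (2023).¹

The rule in (ii) also satisfies their remaining axioms. It gives zero to null players, and it is weakly coalitionally monotonic: raising only $v(S)$ never lowers the total payoff of $S$. Their uniqueness result therefore needs side payments to be entirely costless.

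¹ As stated in the arXiv version, their theorem requires the proviso $v(N)\ne0$. The rule that pays $\mathrm{Sh}(v)$ if $v(N)\neq0$, and zero to everybody otherwise, satisfies all five of their axioms. It is excluded by **IR**, and our proofs do not use their theorem.

## 6 Concluding remarks

Which rules are immune to coalitional manipulation depends on how easily the manipulators can compensate each other. Cheap compensation forces a rule close to the Shapley value. Without compensation, a rule may redistribute according to final payoffs. Consistency then leaves, on convex games, only the choice between no redistribution and as much equality as the core permits.

Two questions remain open. One is to classify the consistent immune rules without symmetry. The other is whether further rules appear if a manipulation must make every member strictly better off.

## A Appendix

### A.1 Additional notation

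The unanimity game $u_T$ has $u_T(S)=1$ if $T\subseteq S$ and $u_T(S)=0$ otherwise. Each domain is closed under taking subgames, adding additive games, and adding nonnegative multiples of unanimity games.

Let $\mathbf e_i$ be the $i$th unit vector. Let $H_M$ be the space of vectors that sum to zero and vanish outside $M$. The set $I(v)$ is a simplex of diameter at most $\sigma(v)$, and it contains $\mathrm{Sh}(v)$. Axioms **E** and **IR** give

$$\varphi(v+x)-x\in I(v)\quad\text{for all }x\in\mathbb R^N. \tag{3}$$

In particular, $\varphi(x)=x$ for additive games.

### A.2 Proofs

#### A.2.1 Proof of Lemma 1

Assume **G**, and let $v,w$ satisfy the premise. Let $M$ be the set of players who do not lose. Then $w$ is an $M$-reallocation of $v$, so nobody gains by **G**. By **E**, nobody loses.

Conversely, if no member of $M$ loses from an $M$-reallocation, then all losers have unchanged marginal contributions. The condition gives $\varphi(v)=\varphi(w)$. ∎

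Since being an $M$-reallocation is a symmetric relation, **E** and **G** have the following consequence.

$(\star)$ *If an $M$-reallocation changes the payoffs of all members of $M$ weakly in the same direction, then it changes no player's payoff.*

In particular, $(\star)$ applies if all members but at most one are known to keep their payoffs.

#### A.2.2 Proof of Theorem 1

**The two rules satisfy the axioms.** Axioms **E**, **S** and **IR** are clear. The Shapley value satisfies **G** by marginality and Lemma 1. The difference $\mathrm{Sh}_i(v)-\mathrm{Sh}_i(v|_{N\setminus j})$ is symmetric in $i$ and $j$ (Myerson, 1980), and it is nonnegative for convex $v$ (Sprumont, 1990). This gives **HM** on both domains.

For the Dutta–Ray solution we compare level sets, a technique familiar from group strategy-proofness in matching (Bogomolnaia and Moulin, 2004). Let $y=\mathrm{DR}(v)$ and $y'=\mathrm{DR}(w)$, where every player of $v$ is a player of $w$. Given $\lambda$, put $A=\{i:y_i>\lambda\}$, $B=\{i:y'_i>\lambda\}$ and $D=A\setminus B$. By (1), the core inequalities, and convexity,

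$$y(D)\le v(A)-v(A\cap B),\qquad y'(D)\ge w(A\cup B)-w(B)\ge w(A)-w(A\cap B).$$

If $D\ne\varnothing$, then $y(D)>y'(D)$. Hence $D$ is empty whenever $v(A)-v(A\cap B)=w(A)-w(A\cap B)$. We apply this for all $\lambda$ in two situations.

First, let the player sets coincide, and let all losers have the same marginal contributions in $v$ and $w$. Since $D$ consists of losers, the equality holds. So nobody loses, and Lemma 1 gives **G**.

Second, let $v=w|_{N\setminus j}$. Then $y'_i\ge y_i$ for all $i\ne j$. As $j$ is arbitrary, each reduced game $w^{ij}$ is convex and has $(y'_i,y'_j)$ in its core. For $B=\{k:y'_k>y'_j\}$, we have $y'(B)=w(B)\le y(B)$, so $y'=y$ on $B$. Thus $y'_i>y'_j$ implies $y'_i=w^{ij}(i)$. This is (1) for the reduced game, which proves **HM**.

**Two-player games determine the rule.** Let $\varphi$ satisfy the axioms and agree with $\psi\in\{\mathrm{Sh},\mathrm{DR}\}$ on all games with fewer than $n$ players, where $n\ge3$. If $\varphi(v)\ne\psi(v)$ for an $n$-player game, then $\varphi_i(v)>\psi_i(v)$ and $\varphi_j(v)<\psi_j(v)$ for some $i,j$. The reduced games on $\{i,j\}$ under $\varphi$ and $\psi$ have the same stand-alone worths. Under $\psi$, both payoffs in a two-player game are nondecreasing in the joint worth, so this contradicts **HM**. It therefore suffices to determine $\varphi$ on two-player games.

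**Uniqueness in (ii).** Take any three players, called 1, 2, 3. Let $v$ give worth $a$ to singletons, $2a+d$ to pairs, and $3c$ to the grand coalition. Put
$$w=v+t(u_1+u_2-2u_{\{1,2\}}).$$
This is a $\{1,2\}$-reallocation in which 1 and 2 remain symmetric. By **E**, **S** and $(\star)$, $\varphi(w)=(c,c,c)$.

The subgame of $w$ on $\{2,3\}$ has stand-alone worths $a+t$ and $a$, and surplus $d$. It is an arbitrary two-player game and does not depend on $c$. Let $q$ be player 3's payoff in it. In the subgame on $\{1,2\}$, player 1 gets $a+d/2$.

Choose $2c=a+d/2+q$. Then $w^{13}$ is additive, so **HM** gives $a+d/2=c=q$. Hence $\varphi=\mathrm{Sh}$ on two-player games.

**Uniqueness in (i).** Consider the game on $\{i,j\}$ with $v(i)=x$, $v(j)=a$ and $v(\{i,j\})=x+a+d$, where $d\ge0$. Write $x+g^{ij}(x,a,d)$ for player $i$'s payoff. Then

$$0\le g^{ij}(x,a,d)\le d,\qquad g^{ij}(a,a,d)=d/2,\qquad g^{ij}(x,a,d)=d-g^{ji}(a,x,d). \tag{4}$$

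For any three players, called 0, 1, 2, a *fork* is a game

$$v=xu_0+a_1u_1+a_2u_2+d_1u_{\{0,1\}}+d_2u_{\{0,2\}},\qquad d_1,d_2\ge0.$$

Given a fork, put $y=\varphi(v)$ and $r_k=a_k+d_k-y_k$ for $k=1,2$. By **E**, $y_0=x+r_1+r_2$.

**Claim 1.** *In every fork, $r_1=g^{01}(x+r_2,a_1,d_1)$ and $r_2=g^{02}(x+r_1,a_2,d_2)$.*

It suffices to prove the first equation. Suppose first that $d_2=0$. The additive game $(y_0,\ x+a_1+d_1-y_0,\ a_2)$ is a $\{0,1\}$-reallocation of $v$ in which player 0 keeps her payoff. By $(\star)$, $y_2=a_2$, so $r_2=0$. The reduced game $v^{01}$ is then the subgame on $\{0,1\}$, and **HM** gives the equation.

In general, replace $(x,a_2,d_2)$ by $(x+r_2,y_2,0)$. This is a $\{0,2\}$-reallocation, and player 2 keeps her payoff by the first case. By $(\star)$, no payoff changes. The first case now gives the equation. ◇

**Claim 2.** *Fix $i,j,a,d$, and write $g(x)=g^{ij}(x,a,d)$. Then $x+g(x)$ is strictly increasing and $g$ is nonincreasing.*

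Use forks in which $i$ and $j$ are players 0 and 1, and $(a_1,d_1)=(a,d)$. With $d_2=0$, lower $x$ and raise $a_2$ by the same positive amount. This is a $\{0,2\}$-reallocation from which player 2 gains. By **G**, player 0 strictly loses. This proves the first assertion.

Next fix $x$ and $\varepsilon>0$, and take $d_2=\varepsilon$ and $a_2=x+g(x)-\varepsilon/4$. By Claim 1, $0\le r_2\le\varepsilon$. Applying **HM** and **IR** to $v^{12}$ shows that player 1 gets at least her payoff in the subgame on $\{0,1\}$. That is,
$$r_1=g(x+r_2)\le g(x).$$
Together with the first assertion, this yields
$$x+g(x)\le y_0\le x+g(x)+r_2. \tag{5}$$

We show that $r_2\ge\varepsilon/4$.

- If $x+r_1<a_2$, then $r_2=y_0-(x+r_1)>\varepsilon/4$ by (5).
- If $x+r_1\ge a_2$, then Claim 1 and the first assertion, applied to $g^{02}$, give $y_0\ge a_2+\varepsilon/2=x+g(x)+\varepsilon/4$. By (5), $r_2\ge\varepsilon/4$.

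So from every point we can move to the right by between $\varepsilon/4$ and $\varepsilon$ without increasing $g$. Given $x'>x$, repeating this step yields $x''\in[x',x'+\varepsilon]$ with $g(x'')\le g(x)$. Then $x'+g(x')\le x''+g(x'')\le x'+\varepsilon+g(x)$. Let $\varepsilon\to0$. ◇

By Claim 2 and (4), $g^{ij}$ is 1-Lipschitz in each of $x$ and $a$. Moreover, $x\mapsto x+g^{ij}(x,a,d)$ is an increasing homeomorphism of $\mathbb R$. We can therefore express player $i$'s share of the surplus in terms of her final payoff $t$:

$$s^{ij}_{a,d}(t)=r\iff g^{ij}(t-r,a,d)=r.$$

Each such *share function* is continuous and nonincreasing.

In a fork, let $s_k=s^{0k}_{a_k,d_k}$. Claim 1 says that $r_k=s_k(y_0)$, so

$$x=y_0-s_1(y_0)-s_2(y_0). \tag{6}$$

The right side is strictly increasing in $y_0$. Hence we can give $y_0$ any value by a suitable choice of $x$.

Taking $(a_1,d_1)=(a_2,d_2)$, symmetry now gives $g^{01}=g^{02}$. Thus the second superscript of $g^{ij}$ can be replaced by any third player. By (4), so can the first. It follows that $g^{ij}$ does not depend on $(i,j)$, and we drop the superscripts.

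Call $t$ *active* if some share function $s$ satisfies $s(t')>s(t)$ for all $t'<t$. If $p<q$ and $s(p)>s(q)$, then $(p,q)$ contains an active point, namely the smallest $t$ with $s(t)=(s(p)+s(q))/2$.

If there is no active point, then all share functions are constant. Since $s_{a,d}(a+d/2)=d/2$, we get $\varphi=\mathrm{Sh}$ on two-player games. From now on, suppose that an active point exists.

**Claim 3.** *Let $t$ be active. There is an increasing homeomorphism $\kappa$ of $[0,\infty)$ whose iterates $\kappa^k$ converge pointwise to zero, such that for all $a\in\mathbb R$ and $b,r\ge0$,*
$$s_{a,b+r}(t)=r\quad\Longrightarrow\quad s_{a,b+\kappa(r)}(t)=\kappa(r).$$

Let $s_1$ be a share function witnessing that $t$ is active. Let $\kappa$ be the inverse of the map $\rho\mapsto\rho+s_1(t-\rho)-s_1(t)$ on $[0,\infty)$. Then $0<\kappa(r)<r$ for $r>0$, so the iterates converge to zero.

Take the fork with share functions $s_1$ and $s_2=s_{a,b+r}$ in which $y_0=t$. Here $x=t-s_1(t)-r$ and $y_2=a+b$. Player 0's payoff $p$ in the subgame on $\{0,1\}$ solves $p-s_1(p)=x$, so $p=t-\kappa(r)$.

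The reduced game $v^{02}$ thus has stand-alone worths $t-\kappa(r)$ and $a$, and surplus $b+\kappa(r)$. By **HM**, player 0 gets $t$ in it. ◇

**Claim 4.** *The active points are dense in $\mathbb R$, and $s_{a,d}(t)=0$ whenever $t\ge a+d$.*

Let $t$ be active and $d>0$. By (4), $s_{t-b,2b}(t)=b$ for all $b\ge0$. Applying Claim 3 repeatedly gives
$$s_{t-b,\,b+\kappa^k(b)}(t)=\kappa^k(b).$$
By the intermediate value theorem, there is $b_k\in(0,d)$ with $b_k+\kappa^k(b_k)=d$. Put $\rho_k=\kappa^k(b_k)$. Then $\rho_k\le\kappa^k(d)\to0$ and $g(t-\rho_k,\,t-d+\rho_k,\,d)=\rho_k$. The Lipschitz property yields $g(t,t-d,d)=0$. It also extends this equation to every $t$ in the closure $T$ of the set of active points.

Using (4), we obtain for all $t\in T$ and $d>0$ that

$$s_{t-d,d}(t-d/2)=d/2>0=s_{t-d,d}(t),\qquad s_{t,d}(t)=d>d/2=s_{t,d}(t+d/2).$$

So both $(t-d/2,t)$ and $(t,t+d/2)$ contain active points. Consequently, no point of $T$ is an endpoint of a component of $\mathbb R\setminus T$. Since $T$ is closed and nonempty, $T=\mathbb R$.

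In particular, $s_{a,d}(a+d)=0$. The second assertion follows because share functions are nonnegative and nonincreasing. ◇

**Claim 5.** *$\varphi=\mathrm{DR}$ on two-player games.*

Let $t$ be active and $r=s_{a,d}(t)>0$, and put $b=d-r$. By Claim 3, $s_{a,b+\kappa^k(r)}(t)=\kappa^k(r)>0$ for all $k$. By Claim 4, $t<a+b+\kappa^k(r)$. In the limit, $t\le a+b$. Thus

$$s_{a,d}(t)>0\quad\Longrightarrow\quad t\le a+d-s_{a,d}(t).$$

By density and continuity, this implication holds for every $t$. The last expression is the partner's payoff. So a player who gets strictly more than her partner gets exactly her stand-alone worth. Together with **E** and **IR**, this is (1). ◇

This completes the proof of Theorem 1. ∎

#### A.2.3 Proof of Theorem 2

We use the following form of Brouwer's theorem. If $f$ maps a finite-dimensional vector space continuously into itself and $f(x)-x$ is bounded, then $f$ has a zero. Indeed, $x\mapsto x-f(x)$ maps a large ball into itself.

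**(i)** Since $\Phi^y(v+x)=\Phi^y(v)+x$, any scheme representing $\varphi$ must be

$$\Phi^y(v)=\{z:\varphi(v+y-z)=y\}. \tag{7}$$

Formula (7) does define a scheme. It commutes with translations, and its values lie in $I(v)$ by (3). For nonemptiness, translate $v$ so that $v(N)=y(N)$, and apply Brouwer's theorem to $x\mapsto\varphi(v+x)-y$ on $H_N$.

Assume **G**. Regularity is Lemma 1 applied to the games $v+y-z$ and $v+y'-z'$. Marginalism rests on the next claim.

**Claim 6.** *Let $M\ne\varnothing$ and $\partial_kv=\partial_kw$ for all $k\notin M$. Then $\varphi(w+x)=\varphi(v)$ for some $x$ that vanishes outside $M$.*

After adding to $w$ a multiple of $\mathbf e_i$ with $i\in M$, we may assume $w(N)=v(N)$. Let $\pi$ be the orthogonal projection onto $H_M$. By (3) and Brouwer's theorem, $x\mapsto\pi(\varphi(w+x)-\varphi(v))$ has a zero in $H_M$. At this zero, $w+x$ is an $M$-reallocation of $v$ that changes all payoffs in $M$ by the same amount. Now apply $(\star)$. ◇

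Let $\partial_kv=\partial_kw$ for all $k\in K$. If $K=N$, then $v=w$. Otherwise take $z\in\Phi^y(v)$, and apply Claim 6 to $v+y-z$ and $w+y-z$ with $M=N\setminus K$. We obtain $z-x\in\Phi^y(w)$ with $x=0$ on $K$. Exchanging $v$ and $w$ shows that the two projections coincide.

Conversely, let a regular marginalist scheme represent $\varphi$. Suppose that $v(N)=w(N)$ and $y=\varphi(v)\ne y'=\varphi(w)$, and that all players in $K=\{k:y'_k<y_k\}$ have unchanged marginal contributions. Since $y'\in\Phi^{y'}(w)$, some $z'\in\Phi^{y'}(v)$ agrees with $y'$ on $K$. With $z=y$, this contradicts regularity. Lemma 1 gives **G**.

**(ii)** The map $y\mapsto\Phi^y(v)$ sends $I(v)$ continuously into itself, so it has a fixed point. Regularity makes the fixed point unique. The resulting rule satisfies **E** and **IR**. The map $x\mapsto\varphi(v+x)$ is locally bounded and has the closed graph $\{(x,y):y=x+\Phi^y(v)\}$, so **C** holds. Part (i) gives **G**.

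**(iii)** Injectivity makes (7) single-valued. Fix a constant $y$, and let $i$ and $j$ be symmetric in $v$. After adding a constant vector to $v$, we may assume $v(N)=y(N)$. By **E** and **S**, the map $x\mapsto\varphi(v+x)-y$ sends $\{x\in H_N:x_i=x_j\}$ into itself, so it has a zero $x$ there. Then $\Phi^y(v)=y-x$ treats $i$ and $j$ equally. Thus $\Phi^y$ is efficient, symmetric and marginalist.

Young's (1985) argument now applies on each of our domains. Write $v=v^*-\sum_{T\in\mathcal T}c_Tu_T$, where all players are symmetric in $v^*$ and all $c_T>0$, and use induction on $|\mathcal T|$. If $i\notin T$ for some $T\in\mathcal T$, then passing to $v+c_Tu_T\in\mathbb V$ gives $\Phi^y_i(v)=\mathrm{Sh}_i(v)$. The remaining players are mutually symmetric, so efficiency gives them their Shapley values as well. ∎

#### A.2.4 Proof of Theorem 3

**(i)** Both $\varphi(v)$ and $\mathrm{Sh}(v)$ lie in $I(v)$, so the bound is trivial for $\tau\ge1/8$. Let $\tau<1/8$.

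Suppose that $v(N)=w(N)$ and that the players in $K$ have the same marginal contributions in both games. Put $\Delta=\varphi(w)-\varphi(v)$. Total gains and total losses both equal $\|\Delta\|$. Apply $\mathbf R_\tau$ to $M=N\setminus\{k\in K:\Delta_k<0\}$, and then argue in the same way with $v$ and $w$ exchanged. This gives

$$\sum_{k\in K}\Delta_k^-\le\tau\|\Delta\|,\qquad\sum_{k\in K}\Delta_k^+\le\tau\|\Delta\|. \tag{8}$$

Fix $v$, and put $\sigma=\sigma(v)$ and $F(x)=\varphi(v+x)$ for $x\in H_N$. Define

$$\gamma(r)=\sup\{\|F(x+h)-F(x)-h\|:x,h\in H_N,\ \|h\|\le r\}.$$

By (3), $\gamma\le\sigma$. We bound the second differences of $F$ as for Pexider's functional equation, and then use the classical doubling argument to pass to first differences.

**Claim 7.** *$\gamma(r)\le\frac12\gamma(2r)+4\tau(r+\gamma(r))$.*

Put $\delta=\tau(r+\gamma(r))$. By (8), a step in $H_N$ that has norm at most $r$ and vanishes on $K$ changes the total payoff of $K$ by at most $\delta$.

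Let $\|h\|\le r$ and $Z=F(x+2h)-2F(x+h)+F(x)$. Let $A$ be the smaller of the sets $\{i:Z_i>0\}$ and $\{i:Z_i<0\}$. Then $|Z(A)|=\|Z\|$. Since $n\ge3$, there are distinct $b,c\notin A$. Put

$$p=\sum_{i\in A}h_i(\mathbf e_i-\mathbf e_b),\qquad q=\sum_{i\in A}h_i(\mathbf e_i-\mathbf e_c).$$

Each of $p$, $q$, $h-p$ and $h-q$ has norm at most $r$, because $h(A)=-h(N\setminus A)$. Consider
$$Q=F(x+p+q)-F(x+p)-F(x+q)+F(x).$$
As $q$ vanishes at $b$, we have $|Q_b|\le2\delta$. As $p$ vanishes on $C=N\setminus(A\cup b)$, we have $|Q(C)|\le2\delta$. Since $Q(N)=0$, it follows that $|Q(A)|\le4\delta$.

Next,
$$Z-Q=[F(x+2h)-F(x+p+q)]-[F(x+h)-F(x+p)]-[F(x+h)-F(x+q)].$$
The right side involves four steps, each equal to $h-p$ or $h-q$, and these vanish on $A$. Hence $\|Z\|=|Z(A)|\le8\delta$. The claim follows from
$$2[F(x+h)-F(x)-h]=[F(x+2h)-F(x)-2h]-Z.\qquad ◇$$

Letting $r\downarrow0$ in Claim 7 gives $\gamma(0+)\le(\frac12+4\tau)\gamma(0+)$. So $\gamma(0+)=0$, and **C** holds. Iterating Claim 7 and using $\gamma\le\sigma$ gives, for every $k\ge1$,

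$$\gamma(r)\le2^{-k}\sigma+4\tau kr+8\tau\sigma. \tag{9}$$

**Claim 8.** *$F$ is injective.*

Let $L$ be a nonempty level set of $F$. It is compact by (3) and **C**. Take $p,q\in L$ and $i\ne j$, and put $p'=p+(q_i-p_i)(\mathbf e_i-\mathbf e_j)$. Let $\Delta=F(p')-F(p)=F(p')-F(q)$.

The vector $p'$ agrees with $q$ at $i$ and with $p$ outside $\{i,j\}$. By (8), the players other than $j$ have total gains at most $2\tau\|\Delta\|$ and total losses at most $2\tau\|\Delta\|$. Player $j$ cannot both gain and lose, so $\|\Delta\|\le2\tau\|\Delta\|$. Thus $\Delta=0$ and $p'\in L$.

It follows that a point maximizing one coordinate on $L$ minimizes all the others, and a point minimizing one coordinate maximizes all the others. Take distinct $i,j,k$. A maximizer of coordinate $j$ minimizes coordinates $i$ and $k$. Since it minimizes coordinate $i$, it also maximizes coordinate $k$. So every coordinate is constant on $L$. ◇

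As $v$ was arbitrary and $\mathbf R_\tau$ implies **G**, Theorem 2(iii) applies. With $y=\mathrm{ED}(v)$ and $h=y-\mathrm{Sh}(v)$, formula (7) gives $F(h)=y$. Therefore
$$\|\mathrm{Sh}(v)-\varphi(v)\|=\|F(h)-F(0)-h\|\le\gamma(\|h\|).$$
Now use (9) with $k=\lceil\log_2(1/\tau)\rceil$. If $v$ is monotone, then both $\sigma$ and $\|h\|$ are at most $v(N)$.

**(ii)** Let $N=\{1,2,3\}$. Put $z=\mathrm{Sh}(v)-\mathrm{ED}(v)$. Let $d$ be the dividend of the grand coalition, so that for distinct $i,j,k$,
$$d=\partial_iv(\{j,k\})-\partial_iv(j)-\partial_iv(k)+\partial_iv(\varnothing).$$
With $\ln^+=\max\{\ln,0\}$, define

$$\varphi(v)=\mathrm{Sh}(v)+\frac\tau2\,\ell z,\qquad \ell=\begin{cases}\ln^+\dfrac{d}{4\tau\max\{\|z\|,d\}}&\text{if }d>0,\\[1mm]0&\text{otherwise.}\end{cases}$$

Axioms **E** and **S** are clear. For $d>0$, the inequality $\ln^+t\le t$ gives $\frac\tau2\ell\|z\|\le d/8$. In particular, the rule is continuous. It satisfies **IR** because
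$$\mathrm{Sh}_i(v)-m_i(v)\ge\tfrac13\big(\partial_iv(\{j,k\})+\partial_iv(\varnothing)-2m_i(v)\big)\ge d/3.$$

We check $\mathbf R_\tau$. The case $M=N$ follows from **E**. For $M\ne N$, a reallocation preserves $d$ and replaces $(z,\ell)$ by $(z',\ell')$, where $h=z'-z$ vanishes outside $M$. We have
$$\ell'z'-\ell z=\min\{\ell,\ell'\}\,h+\eta\qquad\text{with }\eta\in H_N,\ \|\eta\|\le\|h\|.$$
Indeed, by exchanging the games we may assume $\|z\|\le\|z'\|$. Then $\eta=(\ell'-\ell)z$, which is zero or has norm at most $\|z\|\ln(\|z'\|/\|z\|)\le\|h\|$.

So the outsiders lose at most $\frac\tau2\|h\|$ in total, while $\|\Delta\|\ge\|h\|/2$. The members of $M$ therefore lose at least $(1-\tau)\|\Delta\|$ in total, and they gain at most $\|\Delta\|$. This proves $\mathbf R_\tau$.

For $v=u_N+u_1$, we have $v(N)=2$, $d=1$, $\|z\|=2/3$ and $\ell=\ln\frac1{4\tau}$. This gives the stated distance. ∎

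It remains to verify the two further properties mentioned in Section 5. If there is a null player, then $d=0$ and the rule equals $\mathrm{Sh}$. Next, raise $v(S)$ at unit speed, where $\varnothing\ne S\ne N$. Then $\dot z(S)=\|\dot z\|=1/3$ and $|\dot d|=1$. Wherever $\dot\ell\ne0$, we have $\|z\|\le d/(4\tau)$ and $|\dot\ell|\le1/d+1/(3\|z\|)$. The total payoff of $S$ is continuous and piecewise smooth, and its derivative is at least $\frac13-\frac18-\frac\tau6>0$.

### A.3 Counterexamples

None of **HM**, **G** and **S** can be dropped from Theorem 1(i).

**Without HM.** Scheme (2) averages marginal vectors, so on $\mathbb V^c$ its values lie in the core. It is marginalist, and it is continuous in $y$ because ties have probability zero.

For regularity, choose $k$ minimizing $y'_k-y_k$. For every draw of the noise, $k$ has weakly more predecessors under $y'$ than under $y$. By convexity, $z'_k-z_k\ge0>y'_k-y_k$.

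By Theorem 2(ii), the scheme represents a rule satisfying **E**, **IR** and **G**. Uniqueness of the fixed point gives **S**. With normal noise, two players with unequal stand-alone worths and positive surplus receive unequal payoffs and unequal positive shares of the surplus. So the rule is neither $\mathrm{Sh}$ nor $\mathrm{DR}$.

**Without G.** We use the egalitarian solution of Kalai and Samet (1985) in nonlinear units. Let $f$ be a strictly concave increasing bijection of $\mathbb R$. Put $P(\varnothing)=0$ and $p_k(S)=P(S)-P(S\setminus k)$. Define $P(S)$ recursively by
$$\sum_{k\in S}f(p_k(S))=v(S),$$
and let $\varphi_k(v)=f(p_k(N))$. This rule satisfies **E** and **S**.

If $v$ is convex, then so is $P$. Otherwise, take a smallest $S=T\cup\{i,j\}$, with distinct $i,j\notin T$, such that $P(S)<P(T\cup i)+P(T\cup j)-P(T)$. Then $p_i(S)<p_i(T\cup i)$ and $p_j(S)<p_j(T\cup j)$. By minimality, each $k\in T$ satisfies
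$$p_k(S)<p_k(T\cup i)+p_k(T\cup j)-p_k(T),\qquad p_k(T)\le\min\{p_k(T\cup i),p_k(T\cup j)\}.$$
Applying the concave function $f$ and summing gives $v(S)<v(T\cup i)+v(T\cup j)-v(T)$, a contradiction.

Hence no player gets more in a subgame than in the full game. This gives **IR** and the convexity of reduced games. The expression $f^{-1}(\varphi_i(v))-f^{-1}(\varphi_i(v|_{N\setminus j}))$ is symmetric in $i$ and $j$, which gives **HM**. As in the previous example, two unequal players receive unequal payoffs and unequal positive shares of a positive surplus.

**Without S.** Pay each player her marginal contribution to the players with smaller names. This rule satisfies **E**, **IR**, **HM** and **G**.

Finally, equal division shows that **IR** cannot be dropped from Theorem 1(ii).
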